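\documentclass[journal,11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Qs}{{\mathcal{Q}^\star}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Exact recovery without separation: a dimension barrier for
Orthogonal Matching Pursuit and Orthogonal Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Orthogonal Matching Pursuit (OMP) and Orthogonal Least Squares (OLS) recover all inputs on a support of $k$ atoms in $k$ steps exactly when the factor in Tropp's Exact Recovery Condition (ERC) is below one. We ask whether a parametric dictionary can meet this condition on all supports, with no separation between the atoms. We prove that no continuous dictionary with two or more parameters can. The worst ERC factor over supports of size $k$ grows faster than $\log k$ with two parameters, and faster than $\sqrt k$ with three or more. The second rate is optimal, and finite versions of both bounds are attained up to constants. It follows that no continuous multivariate kernel has uniformly bounded Lebesgue constants. With one parameter, we determine all the convolution dictionaries for which recovery always succeeds. Finally, for each fixed $k$, we give a radial kernel which allows recovery without separation in every dimension.
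\end{abstract}
\begin{IEEEkeywords}
Exact recovery condition; Orthogonal Matching Pursuit; Orthogonal Least Squares; sparse deconvolution; Lebesgue constant; Radon transform.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{G}{reedy} algorithms build a sparse representation one atom at a time. Tropp~\cite{Tropp} showed that one number, the ERC factor, decides whether OMP recovers all the inputs carried by a given support. Soussen, Gribonval, Idier and Herzet~\cite{SGIH} proved that the same number decides the question for OLS.

In inverse problems, the atoms depend on physical parameters such as a position, and nearby parameters give strongly correlated atoms. The ERC is then usually obtained by keeping the true atoms apart~\cite{DLT}. The study~\cite{SGIH} dropped this constraint for a Gaussian deconvolution problem and observed very large factors. One may suspect that the Gaussian shape is responsible. Since a dictionary can be changed by filtering the data or by redesigning the instrument, one may also hope that a better choice removes the difficulty.

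\subsection{Main objective of the paper}
We want to know which parametric dictionaries allow OMP and OLS to recover every support, and how small the ERC factor can be kept otherwise. We impose no formula, invariance or smoothness on the atoms. The answer depends on the number $D$ of parameters.

\subsection{Existing results without separation}
The closest work is that of Elvira, Gribonval, Soussen and Herzet~\cite{EGSH}. For $D=1$, they found a family of kernels, built from completely monotone functions, for which OMP recovers every support. For $D>1$, their guarantees for this family either allow up to $k^D$ iterations or restrict the support. This leaves open whether other dictionaries behave in several dimensions as theirs do in one.

The ERC factor is also the Lebesgue function of kernel interpolation, or kriging. Song, Zhang and Hickernell~\cite{SZH} need it to be at most one for all node sets in their $\ell_1$ representer theorem, and verify this for two univariate kernels. Its boundedness also governs the consistency of kriging on continuous functions~\cite{VB}. The multivariate upper bounds of~\cite{DS,HNW} concern particular kernels and well spread nodes. We know of no earlier lower bound valid for all kernels.

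\subsection{A barrier common to all dictionaries}
Let $\Lambda_k$ be the worst ERC factor over supports of at most $k$ atoms. We establish the following.
\begin{itemize}
\item For every continuous dictionary, $\Lambda_k/\log k\to\infty$ if $D\geq2$, and $\Lambda_k/\sqrt k\to\infty$ if $D\geq3$ (Theorem~\ref{th:main}). Finite dictionaries obey explicit versions of these bounds (Theorem~\ref{th:finite}).
\item A convolution dictionary allows the recovery of all supports if and only if $D=1$ and the reciprocal of its power spectrum has a signed L\'evy--Khintchine form (Theorem~\ref{th:conv}).
\item For each fixed $k$, some continuous dictionary allows the recovery of all supports of size $k$ in every dimension (Theorem~\ref{th:fixed}).
\item The rate $\sqrt k$ is optimal (Theorem~\ref{th:sharp}), and the finite bounds are attained by discrete convolutions (Proposition~\ref{prop:torus}).
\end{itemize}
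The first result is in the spirit of Faber's theorem on polynomial interpolation~\cite{Faber} and Mairhuber's theorem on multivariate Haar systems~\cite{Mairhuber}: it rules out a whole class of constructions at once.

Several classical tools enter the proofs. The lower bounds use the smoothing property of the Radon transform~\cite{Natterer} and the sampling arguments of Maurey~\cite{Pisier} and Makovoz~\cite{Makovoz}. Theorem~\ref{th:conv} is a signed and strict counterpart of the link between maximum principles and negative definite functions due to Beurling and Deny~\cite{BD}. Theorem~\ref{th:fixed} perturbs the known sign pattern of inverse ultrametric matrices~\cite{MMS}.

\subsection{Organization of the paper}
Section~\ref{sec:prereq} fixes the setting. Section~\ref{sec:overview} states the lower bounds and the classification, and Section~\ref{sec:examples} presents the dictionaries which attain the bounds. The longer proofs are in Appendices~\ref{app:lower} to~\ref{app:upper}.

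\section{Notations and prerequisites}
\label{sec:prereq}
We write $\|\cdot\|$ for the norm of a real Hilbert space, $|\cdot|$ for the Euclidean norm of $\R^D$ and $\|\cdot\|_1$ for the $\ell_1$ norm. The Fourier transform is $\hat h(\xi)=\int h(x)e^{-2\pi i\ip{x}{\xi}}dx$.

\subsection{Dictionaries and the ERC factor}
A dictionary is a family $(a_\theta)_{\theta\in\Theta}$ of unit vectors. It is \emph{continuous with $D$ parameters} if $\Theta$ contains a $D$-dimensional cube on which $\theta\mapsto a_\theta$ is continuous and one-to-one. An example is the convolution dictionary $a_\theta=h(\cdot-\theta)$, $\theta\in\R^D$, where $h\in L^2(\R^D)$ is real and of unit norm. Its finite subfamilies are linearly independent, because a nonzero trigonometric polynomial vanishes only on a null set.

A \emph{support} is a finite set $\Qs\subset\Theta$ whose atoms are linearly independent. These atoms are called true, and the others wrong. If $\sum_{\tau\in\Qs}\lambda_\tau a_\tau$ is the orthogonal projection of $a_\theta$ on their span, we set
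\[
F_\Qs(\theta)=\|\lambda\|_1,\qquad
\Lambda_k=\sup\{F_\Qs(\theta):\ \mathrm{Card}\,\Qs\leq k,\ \theta\in\Theta\}.
\]
Since $F_\Qs=1$ on $\Qs$, the nondecreasing sequence $\Lambda_k$ takes its values in $[1,\infty]$.

\subsection{OMP, OLS and successful recovery}
Let $y$ be in the span of the true atoms and let $\Qc$ be the set selected so far. Denote by $r$ and $\tilde a_\theta$ the projections of $y$ and $a_\theta$ on the orthogonal complement of the selected atoms. Let $\tilde b_\theta=\tilde a_\theta/\|\tilde a_\theta\|$, or $0$ if $\tilde a_\theta=0$. OMP maximizes the score $|\ip{r}{\tilde a_\theta}|$, and OLS maximizes $|\ip{r}{\tilde b_\theta}|$. As in~\cite{SGIH}, an algorithm \emph{succeeds} if, as long as $r\neq0$, each wrong atom scores strictly less than the best true atom.

For a finite dictionary, either algorithm succeeds for all inputs on $\Qs$ if and only if $F_\Qs(\theta)<1$ for all $\theta\notin\Qs$; see~\cite{Tropp} and~\cite[Theorems~1 and~2]{SGIH}. Applying this to each finite dictionary $\Qs\cup\{\theta\}$ gives the same statement for arbitrary $\Theta$.

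\begin{definition}
A dictionary is \emph{$k$-universal} if $F_\Qs(\theta)<1$ for all supports of size at most $k$ and all $\theta\notin\Qs$. It is \emph{universal} if this holds for every $k$.
\end{definition}
A universal dictionary has $\Lambda_k=1$ for all $k$.

\subsection{Interpretation as a maximum principle}
\begin{lemma}
\label{lem:max}
$F_\Qs(\theta)$ is the maximum of $|\ip{y}{a_\theta}|/\max_{\tau\in\Qs}|\ip{y}{a_\tau}|$ over nonzero $y$ in the span of the true atoms. Hence, if $y$ is spanned by any set $S$ of at most $k$ atoms,
\begin{equation}
\sup_\theta|\ip{y}{a_\theta}|\leq\Lambda_k\max_{a\in S}|\ip{y}{a}|.
\label{eq:max}
\end{equation}
\end{lemma}
\begin{IEEEproof}
We have $\ip{y}{a_\theta}=\sum_\tau\lambda_\tau\ip{y}{a_\tau}$, and the numbers $\ip{y}{a_\tau}$ can be prescribed freely. For~\eqref{eq:max}, extract a basis from $S$.
\end{IEEEproof}

\section{Overview of our analysis of recovery without separation}
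\label{sec:overview}

\subsection{Main theorem}
\begin{theorem}\textbf{[Dimension barrier]}
\label{th:main}
Consider any continuous dictionary with $D$ parameters.
\begin{enumerate}
\item If $D\geq2$, then $\sum_{k\geq1}1/(k\Lambda_k)<\infty$. In particular, $\Lambda_k/\log k\to\infty$ and the dictionary is not universal.
\item If $D\geq3$, then $\Lambda_k/\sqrt k\to\infty$.
\end{enumerate}
\end{theorem}
By Lemma~\ref{lem:max}, the failure is not a near tie. There are noise-free inputs for which a wrong atom outscores all the true atoms by an arbitrarily large factor. Any continuous one-to-one linear filtering of the data, followed by renormalization of the atoms, gives another continuous dictionary and so meets the same barrier.

\subsection{Main concept and bounds for finite dictionaries}
The proof uses a single property of the dictionary: $D$ coordinates can be read from the correlations of an atom with a few fixed signals.

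\begin{definition}
\label{def:resolve}
A dictionary \emph{resolves dimension $D$ with constant $L$ and precision $\eps>0$} if there are vectors $p_0,\dots,p_D$ with the following properties. Each is a finite combination of atoms whose coefficients have $\ell_1$ norm at most $L$. For every $z$ in the unit ball of $\R^D$, some atom $a$ satisfies
\[
\ip{p_0}{a}\geq1\quad\text{and}\quad|\zeta(a)-z|\leq\eps,\qquad\text{where }\
\zeta(a)=\Bigl(\frac{\ip{p_l}{a}}{\ip{p_0}{a}}\Bigr)_{1\leq l\leq D}.
\]
\end{definition}

\begin{example}
\label{ex:torus}
Take the cyclic shifts of a unit vector on the grid $(\Z/N\Z)^D$, with $D\leq3$. Assume that a fraction at least $1/L$ of its energy lies at frequency zero, and likewise at the first frequency of each axis. Then $1$ and $\cos(2\pi\theta_l/N)$ are eigenvectors of the Gram matrix, with eigenvalues at least $N^D/L$. Divided by their eigenvalues, they give the coefficients of $p_0,\dots,p_D$. The dictionary thus resolves dimension $D$ with constant $L$ and precision $6/N$.
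\end{example}

\begin{theorem}\textbf{[Finite form of the barrier]}
\label{th:finite}
Assume that a dictionary resolves dimension $D$ with constant $L$ and precision $\eps$, and that $M=\min\{\sqrt k,1/(4\eps)\}\geq4$. Then
\[
\Lambda_k\geq\frac{\log_2M}{1600\,L^2}\quad\text{if }D=2,\qquad\qquad
\Lambda_k\geq\frac{M}{700\,L^2}\quad\text{if }D=3.
\]
\end{theorem}
The bad support lies on two close parallel hyperplanes in the coordinates $\zeta$. If $\Lambda_k$ is small, the averages of the atoms over any two such hyperplanes must be far apart. These averages form a Radon transform, whose smoothness forbids this for most pairs. The next lemma connects the argument to Theorem~\ref{th:main}.

\begin{lemma}
\label{lem:top}
For a continuous dictionary with $D$ parameters, there are a closed cube $C\subset\Theta$ and finite combinations of atoms $p_0,\dots,p_D$ such that $\theta\mapsto a_\theta$ is continuous on $C$, $\ip{p_0}{a_\theta}\geq1$ on $C$, and $\{\zeta(a_\theta):\theta\in C\}$ contains the unit ball.
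\end{lemma}
Theorems~\ref{th:main} and~\ref{th:finite} and Lemma~\ref{lem:top} are proved in Appendix~\ref{app:lower}.

\subsection{Later iterations and kernel interpolation}
Once a subset $\Qc\subsetneq\Qs$ has been selected, the conditions of~\cite{SGIH} replace $F_\Qs(\theta)$ by
\[
F^{\mathrm{OMP}}_{\Qs,\Qc}(\theta)=\sum_{\tau\in\Qs\setminus\Qc}|\lambda_\tau|
\qquad\text{and}\qquad
F^{\mathrm{OLS}}_{\Qs,\Qc}(\theta)=\sum_{\tau\in\Qs\setminus\Qc}\frac{\|\tilde a_\tau\|}{\|\tilde a_\theta\|}|\lambda_\tau|.
\]
The second quantity is the ERC factor of $\Qs\setminus\Qc$ in the dictionary $(\tilde b_\theta)$~\cite[Lemma~1]{SGIH}.

\begin{corollary}\textbf{[The barrier persists after any selection]}
\label{cor:later}
Let a continuous dictionary have $D\geq2$ parameters and linearly independent finite subfamilies. For every finite $\Qc$, both factors above are unbounded over $\Qs\supsetneq\Qc$ and $\theta\notin\Qs$.
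\end{corollary}
\begin{IEEEproof}
On a closed subcube disjoint from $\Qc$, we have $\|\tilde a_\theta\|\geq c>0$, and $\theta\mapsto\tilde b_\theta$ is continuous and one-to-one. Apply Theorem~\ref{th:main} to this dictionary, and note that $F^{\mathrm{OMP}}_{\Qs,\Qc}\geq cF^{\mathrm{OLS}}_{\Qs,\Qc}$ on the subcube.
\end{IEEEproof}

\begin{corollary}\textbf{[Divergence of kernel interpolation]}
Let $K$ be any continuous strictly positive definite kernel on $[0,1]^D$, $D\geq2$. There are a dense sequence of nodes and a continuous function whose $K$-interpolants at the first $k$ nodes are not uniformly bounded as $k\to\infty$.
\end{corollary}
\begin{IEEEproof}
Take the normalized functions $K(\cdot,\theta)$ as atoms in the native space of $K$. Up to a constant depending on the diagonal of $K$, the interpolation operator at $\Qs$ has uniform norm $\sup_\theta F_\Qs(\theta)$. By Corollary~\ref{cor:later}, any finite node set can be enlarged to make this norm arbitrarily large. Alternate such enlargements with the insertion of points from a dense sequence, and apply the Banach--Steinhaus theorem.
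\end{IEEEproof}

\subsection{Necessary and sufficient condition for deconvolution}
\begin{theorem}\textbf{[All universal convolution dictionaries]}
\label{th:conv}
The dictionary $(h(\cdot-\theta))_{\theta\in\R^D}$ is universal if and only if $D=1$ and, for almost every $\xi$,
\begin{equation}
\frac1{|\hat h(\xi)|^2}=c+b\xi^2+\int(1-\cos2\pi x\xi)\,d\nu_+(x)+\int(1+\cos2\pi x\xi)\,d\nu_-(x).
\label{eq:LK}
\end{equation}
Here $b,c\geq0$, and $\nu_\pm$ are nonnegative measures on $(0,\infty)$ such that $\min(1,x^2)\nu_+$ and $\nu_-$ are finite.
\end{theorem}
The proof is in Appendix~\ref{app:conv}. The spectra proportional to $1/(1+|\xi|^\gamma)$, $1<\gamma\leq2$, are examples. So is $1/(2+\xi^2+\cos2\pi\xi)$. This last spectrum is not maximal at zero, so its kernel takes negative values and lies outside the family of~\cite{EGSH}. Conversely,~\eqref{eq:LK} excludes every spectrum which decays faster than $\xi^{-2}$, and in particular the Gaussian one.

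\section{Dictionaries which attain the bounds}
\label{sec:examples}
The three results of this section are proved in Appendix~\ref{app:upper}.

\subsection{Continuous dictionaries}
Let $\Theta\subset\R^D$ have diameter at most one. For $0<\alpha\leq1$, the function $2^{-|\theta|^\alpha}$ is the Fourier transform of an isotropic stable density. Any mixture of such functions is therefore the kernel $\ip{a_0}{a_\theta}$ of a convolution dictionary, which we restrict to $\Theta$. Set
\[
\alpha_k=(k+2)^{-2k-10}.
\]

\begin{theorem}\textbf{[Recovery at any fixed sparsity]}
\label{th:fixed}
If $0<\alpha\leq\alpha_k$, the dictionary on $\Theta$ with kernel $2^{-|\theta-\theta'|^\alpha}$ is $k$-universal, whatever $D$.
\end{theorem}
OMP and OLS then recover any $k$ spikes, with arbitrary signs and arbitrarily close positions. Thus the sparsity at which Theorem~\ref{th:main} takes effect must depend on the dictionary. We have not tried to optimize $\alpha_k$.

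\begin{theorem}\textbf{[Optimality of the square root rate]}
\label{th:sharp}
For every sequence $w_k\to\infty$, there is a convolution dictionary on $\Theta$ with $\Lambda_k\leq w_k\sqrt k$ for all large $k$.
\end{theorem}
For a cube in dimension $D\geq3$, the achievable growth is now known exactly. A sequence eventually bounds $\Lambda_k$ for some continuous dictionary if and only if its ratio to $\sqrt k$ tends to infinity.

\subsection{Discrete convolution dictionaries}
\begin{proposition}
\label{prop:torus}
For $N\geq3$ and $D\in\{2,3\}$, there is a dictionary as in Example~\ref{ex:torus}, with $L=16$, such that for all $k$,
\[
\Lambda_k\leq C_0\log N\quad\text{if }D=2,\qquad\qquad
\Lambda_k\leq C_0\min\{\sqrt k,N\}\quad\text{if }D=3,
\]
where $C_0$ is an absolute constant.
\end{proposition}
Up to constants, this matches Theorem~\ref{th:finite} for all $k$ when $D=3$, and for $k\geq N$ when $D=2$.

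\section{Conclusions}
Recovery of all supports by OMP or OLS is possible for continuous dictionaries only with one parameter. For deconvolution, it occurs exactly for the spectra~\eqref{eq:LK}. With more parameters, a suitable design can postpone failure to any prescribed sparsity, but no design keeps the ERC factor bounded.

These are worst case statements about $k$-step recovery. They do not exclude recovery of typical supports, or recovery after additional iterations. One rate also remains undetermined. For $D=2$, the logarithmic bound is attained on finite grids, but we have not found a single continuous dictionary with polylogarithmic $\Lambda_k$.

\appendices

\section{Lower bounds on the ERC factor}
\label{app:lower}

\subsection{Supports on two parallel hyperplanes}
Let $D\in\{2,3\}$, let $B$ be the unit ball, and take $p_0,\dots,p_D$ from Definition~\ref{def:resolve}. Split $B$ into finitely many Borel cells of diameter at most $\eps$ and choose one atom per cell. This gives a map $z\mapsto a(z)$ with $1\leq\ip{p_0}{a(z)}\leq L$ and $|\zeta(a(z))-z|\leq2\eps$. Define
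\[
Y(z)=a(z)/\ip{p_0}{a(z)}\quad(z\in B),\qquad Y(z)=0\quad(z\notin B).
\]
The function $Y$ takes finitely many values, and $\|Y\|\leq1$. For a unit vector $\omega$, let $\mathcal R(\omega,t)$ be the integral of $Y$ over the hyperplane $\ip{\omega}{z}=t$. With $\mathrm{avg}_\omega$ denoting the uniform average on the sphere, put
\[
\mathcal E(\delta)=\mathrm{avg}_\omega\int_\R\|\mathcal R(\omega,t+\delta)-\mathcal R(\omega,t-\delta)\|^2dt.
\]

\begin{lemma}
\label{lem:key}
For $k\geq2$ and $4\eps\leq\delta\leq1/4$,
\begin{equation}
\frac{\delta}{4L^2\Lambda_k}\leq\mathcal E(\delta)+\frac{60}k.
\label{eq:key}
\end{equation}
\end{lemma}
\begin{IEEEproof}
We may assume $\Lambda_k<\infty$. Fix $\omega$ and $|t|\leq1/2$, and let $p=\sum_{l\geq1}\omega_lp_l-tp_0$. This is a combination of atoms whose coefficients have $\ell_1$ norm at most $(\sqrt3+1/2)L$. The sections $B_\pm=\{z\in B:\ip{\omega}{z}=t\pm\delta\}$ have $(D-1)$-dimensional measures $\sigma_\pm\in[1,\pi]$. Since $\ip{p}{Y(z)}=\ip{\omega}{\zeta(a(z))}-t$, we have
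\begin{equation}
\delta/2\leq\pm\ip{p}{Y(z)}\leq3\delta/2\qquad(z\in B_\pm).
\label{eq:sign}
\end{equation}

Draw $s=\lfloor k/2\rfloor$ points $z_i^\pm$ uniformly in each section, all independently. Let $S$ be the set of the atoms $a(z_i^\pm)$, and let $y$ be the projection of $p$ on their span. For $a\in S$,~\eqref{eq:sign} gives $|\ip{y}{a}|=|\ip{p}{a}|\leq3L\delta/2$. Expanding $p$ on the atoms and using~\eqref{eq:max}, we get
\[
\|y\|^2=\ip{y}{p}\leq(\sqrt3+1/2)L\cdot\Lambda_k\cdot3L\delta/2\leq4L^2\Lambda_k\delta.
\]
The vector
\[
v=\frac{\sigma_+}s\sum_{i=1}^sY(z_i^+)-\frac{\sigma_-}s\sum_{i=1}^sY(z_i^-)
\]
lies in the span of $S$, so $\ip{y}{v}=\ip{p}{v}\geq\delta$ by~\eqref{eq:sign}. The Cauchy--Schwarz inequality yields $\|v\|^2\geq\delta/(4L^2\Lambda_k)$ for every draw.

The mean of $v$ is $\mathcal R(\omega,t+\delta)-\mathcal R(\omega,t-\delta)$, and $\mathbb E\|v-\mathbb Ev\|^2\leq2\pi^2/s\leq60/k$. Take the expectation of $\|v\|^2$, integrate over $|t|\leq1/2$ and average over $\omega$.
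\end{IEEEproof}

\subsection{Smoothing by the Radon transform}
\begin{IEEEproof}[Proof of Theorem~\ref{th:finite}]
The Fourier transform of $t\mapsto\mathcal R(\omega,t)$ is $r\mapsto\hat Y(r\omega)$. Plancherel's formula and polar coordinates give
\begin{equation}
\mathcal E(\delta)=\frac2{|\mathbb S^{D-1}|}\int_{\R^D}\frac{4\sin^2(2\pi\delta|\xi|)}{|\xi|^{D-1}}\|\hat Y(\xi)\|^2d\xi,
\qquad\int_{\R^D}\|\hat Y\|^2\leq\mathrm{vol}(B).
\label{eq:radon}
\end{equation}

For $D=3$, this implies $\mathcal E(\delta)\leq32\pi^2\delta^2/3\leq106\,\delta^2$. With $\delta=1/M$, the right-hand side of~\eqref{eq:key} is at most $166\,\delta^2$. Hence $\Lambda_k\geq M/(664L^2)$.

For $D=2$, formula~\eqref{eq:radon} becomes $\mathcal E(\delta)/\delta=8\int\phi(2\pi\delta|\xi|)\|\hat Y(\xi)\|^2d\xi$, where $\phi(x)=\sin^2(x)/x\leq\min(x,1/x)$. We have $\sum_j\phi(2^{-j}x)\leq4$ for every $x>0$, so $\sum_j2^j\mathcal E(2^{-j})\leq32\pi$. Apply~\eqref{eq:key} with $\delta=2^{-j}$ and with $4^j$ in place of $k$, divide by $\delta$ and sum:
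\begin{equation}
\sum_{j\geq2,\ 2^j\leq1/(4\eps)}\frac1{\Lambda_{4^j}}\leq4L^2(32\pi+30)\leq524L^2.
\label{eq:sum}
\end{equation}
The sum contains $\lfloor\log_2M\rfloor-1\geq(\log_2M)/3$ terms with $4^j\leq k$, each at least $1/\Lambda_k$. The bound follows.
\end{IEEEproof}

\subsection{Continuous dictionaries}
The next argument is a variant of N\"obeling's theorem on coordinate projections of compact sets. It uses Lebesgue's covering theorem~\cite{HW}: if a $D$-cube has a finite open cover in which no set meets two opposite faces, then some point belongs to $D+1$ of the sets.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:top}]
Fix $\theta_0$ inside the cube of continuity, let $p_0=2a_{\theta_0}$, and choose a closed subcube $C$ on which $\ip{p_0}{a_\theta}\geq1$. For $\theta,\tau\in C$, put $Y_\theta=a_\theta/\ip{p_0}{a_\theta}$ and $u_\tau(\theta)=\ip{a_\tau}{Y_\theta}$. These continuous functions separate points. Indeed, if they all agree at $\theta$ and $\theta'$, then $Y_\theta-Y_{\theta'}$ is orthogonal to $a_\theta$ and $a_{\theta'}$. It is therefore zero, which forces $a_\theta=a_{\theta'}$. By compactness, there are $\eta>0$ and finitely many of them, $u_1,\dots,u_n$, such that any two points on opposite faces of $C$ differ by more than $\eta$ in some $u_l$.

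Suppose that for every $(l_1,\dots,l_D)$, the compact image of $(u_{l_1},\dots,u_{l_D})$ has empty interior. Its sum with $\eta\Z^D$ is then closed and nowhere dense. We can thus choose numbers $t_{l,j}$, for $l\leq n$ and $j\leq D$, such that each of these images misses the corresponding set $(t_{l_1,1},\dots,t_{l_D,D})+\eta\Z^D$. Consequently, every $\theta\in C$ has an index $j$ such that $u_l(\theta)\notin t_{l,j}+\eta\Z$ for all $l$. The nonempty sets among
\[
\{\theta\in C:\ \eta m_l<u_l(\theta)-t_{l,j}<\eta(m_l+1)\text{ for all }l\},\qquad j\leq D,\quad m\in\Z^n,
\]
form a finite open cover of $C$. None meets two opposite faces, and those with the same $j$ are disjoint. This contradicts Lebesgue's theorem.

Hence the image of some $(u_{\tau_1},\dots,u_{\tau_D})$ contains a closed ball, with center $z^0$ and radius $\varrho>0$. Take $p_l=(a_{\tau_l}-z_l^0p_0)/\varrho$.
\end{IEEEproof}

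\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Restrict the dictionary to a cube of dimension two or three. By Lemma~\ref{lem:top}, it resolves that dimension at every precision with the same constant $L$.

For the first claim, let $\eps\to0$ in~\eqref{eq:sum}. Since $\Lambda_k$ is nondecreasing, the convergence of $\sum_j1/\Lambda_{4^j}$ implies that of $\sum_k1/(k\Lambda_k)$, and also $j/\Lambda_{4^j}\to0$.

For the second claim, fix $\gamma>0$. The values of $Y$ on $B$ can be taken in the compact set $\{Y_\theta:\theta\in C\}$, which does not depend on $\eps$. Split this set into $n_\gamma$ parts of diameter at most $\gamma$, and let $k\geq4n_\gamma$. We modify the sampling in Lemma~\ref{lem:key}. Divide each section according to the part containing $Y(z)$. In a piece of relative measure $w>0$, draw $\lceil wk/4\rceil$ uniform points, and give them equal weights with sum $w\sigma_\pm$. At most $k$ points are used. The mean of $v$ and the inequality $\ip{p}{v}\geq\delta$ are unchanged, while the variance is now at most $80\gamma^2/k$. For large $k$, take $\delta=\gamma/\sqrt k$ and $\eps=\delta/4$. Then $\delta/(4L^2\Lambda_k)\leq186\,\delta^2$, that is, $\Lambda_k\geq\sqrt k/(744L^2\gamma)$. As $\gamma$ is arbitrary, the claim follows.
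\end{IEEEproof}

\section{Classification of convolution dictionaries}
\label{app:conv}
Theorem~\ref{th:main} excludes $D\geq2$, so let $D=1$. Write $\psi=|\hat h|^{-2}$ and $\kappa(\theta)=\ip{a_0}{a_\theta}$. The function $\kappa$ is even, continuous and vanishes at infinity, and $|\kappa(\theta)|<1$ for $\theta\neq0$.

\subsection{Necessary condition}
Assume universality and fix $\eta=2^{-n}$. The projection of $a_0$ on the atoms $a_{j\eta}$, $0<|j|\leq N$, has an even coefficient sequence of $\ell_1$ norm at most one. Let $\lambda$ be a weak-$*$ limit point of these sequences as $N\to\infty$. Because $\kappa$ vanishes at infinity, the normal equations pass to the limit:
\[
\kappa(i\eta)-\sum_{j\neq0}\lambda_j\kappa((i-j)\eta)=0\qquad(i\in\Z,\ i\neq0).
\]
At $i=0$, the left-hand side equals some $\sigma>0$, since $\sup_{j\neq0}|\kappa(j\eta)|<1$. The periodic function $f_n(\xi)=\sum_j|\hat h(\xi+j2^n)|^2$ has Fourier coefficients $\eta\kappa(j\eta)$. Therefore, almost everywhere,
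\[
\psi_n(\xi):=\frac1{f_n(\xi)}=\frac1{\sigma\eta}\Bigl(1-\sum_{j\neq0}\lambda_j\cos2\pi j\eta\xi\Bigr).
\]
As $\|\lambda\|_1\leq1$, this is of the form~\eqref{eq:LK}, with $b=0$ and some $c_n,\nu_{n,\pm}$. Moreover $f_n$ decreases to $|\hat h|^2$, so $\psi_n$ increases to $\psi$ almost everywhere.

For a bounded set $E$ of positive measure, the functions
\[
x\mapsto\frac{\int_E(1-\cos2\pi x\xi)\,d\xi}{\min(1,x^2)}
\qquad\text{and}\qquad
x\mapsto\int_E(1+\cos2\pi x\xi)\,d\xi
\]
extend to positive continuous functions on $[0,\infty]$, by the Riemann--Lebesgue lemma. Choosing $E$ on which $\psi$ is bounded shows that $c_n$ and the total masses of $\min(1,x^2)\nu_{n,+}$ and $\nu_{n,-}$ are bounded. Along a subsequence, $c_n$ converges and both measures converge weakly on $[0,\infty]$.

For every bounded $E$, the integrals $\int_E\psi_n$ then tend to $\int_E\psi_\infty$, where $\psi_\infty$ has the form~\eqref{eq:LK}. The mass of the first limit measure at $0$ gives the term $b\xi^2$, and the other endpoint masses are added to $c$. By monotone convergence, $\psi=\psi_\infty$ almost everywhere.

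\subsection{Sufficient condition}
Assume~\eqref{eq:LK}. Since $1/\psi$ is integrable, $\psi$ is not a multiple of $\xi^2$. Hence $\beta=c+\nu_+([r,\infty))+\nu_-((0,\infty))$ is positive for some $r>0$. Write
\[
\psi=\psi_0-\hat m,\qquad
\psi_0(\xi)=\beta+b\xi^2+\int_{(0,r)}(1-\cos2\pi x\xi)\,d\nu_+(x),
\]
where $m$ is the even part of the signed measure $\nu_+|_{[r,\infty)}-\nu_-$. Its total variation is at most $\beta$. Thus $\psi\leq2\psi_0$, and $1/\psi_0$ is integrable. Let $\kappa_0$ be its inverse Fourier transform.

The native space of $\kappa_0$ consists of the continuous functions $v\in L^2(\R)$ with finite squared norm
\[
\int\psi_0|\hat v|^2=\beta\int v^2+\frac b{4\pi^2}\int(v')^2+\frac12\int_{(0,r)}\int_\R\bigl(v(\theta+x)-v(\theta)\bigr)^2d\theta\,d\nu_+(x),
\]
the middle term being absent if $b=0$. This norm does not increase when $v$ is replaced by $|v|$. A cardinal function is the unique function of least norm which equals one at a given node and zero at the other nodes. All cardinal functions of $\kappa_0$ are therefore nonnegative. The case of one node gives $\kappa_0\geq0$. As $1/\psi_0$ is bounded and continuous, it follows that $\int\kappa_0=1/\beta$.

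Let $y\neq0$ be spanned by a support $\Qs$, and let $u(\theta)=\ip{y}{a_\theta}$. Then $u=\kappa*\mu$ for a signed measure $\mu$ on $\Qs$. Taking Fourier transforms shows that
\begin{equation}
u=\kappa_0*\mu+\kappa_0*m*u.
\label{eq:res}
\end{equation}
Suppose that $|u|$ attains its global maximum $M>0$ at some $\theta\notin\Qs$. Let $\ell_\tau\geq0$ be the values at $\theta$ of the cardinal functions of $\kappa_0$ for $\Qs$, and set
\[
g(x)=\kappa_0(\theta-x)-\sum_{\tau\in\Qs}\ell_\tau\kappa_0(\tau-x).
\]
This function vanishes on $\Qs$, and $g(\theta)>0$ by strict positive definiteness. It is thus a positive multiple of a cardinal function for $\Qs\cup\{\theta\}$. So $g\geq0$, and $\sum_\tau\ell_\tau+\beta\int g=1$. By~\eqref{eq:res},
\[
u(\theta)=\sum_\tau\ell_\tau u(\tau)+\int g\cdot(m*u).
\]
Since $|m*u|\leq\beta M$, the equality $|u(\theta)|=M$ forces $|m*u|=\beta M$ on an open interval $I$ containing $\theta$. In particular $m\neq0$. Fix $x_0>0$ in its support. The same equality forces $|u|=M$ on $I+x_0$, hence at some point $\theta'\geq\theta+x_0$ outside $\Qs$. Repeating the argument with the same $x_0$ contradicts the decay of $u$ at infinity.

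The maximum of $|u|$ is therefore attained only on $\Qs$. Lemma~\ref{lem:max} gives $F_\Qs(\theta)<1$ for all $\theta\notin\Qs$, which completes the proof of Theorem~\ref{th:conv}.

\section{Upper bounds on the ERC factor}
\label{app:upper}
Given a finite set $T$, add a ground point $\circ$ and let $T^\circ=T\cup\{\circ\}$. Let $\mathbf e_i$ be the coordinate vectors of $\R^T$, and $\mathbf e_\circ=0$. For a pair $e=\{i,j\}\subset T^\circ$, put $b_e=\mathbf e_i-\mathbf e_j$, with an arbitrary orientation. Every symmetric matrix on $T$ can be written uniquely as $\sum_ec_eb_eb_e^t$. We call the numbers $c_e$ its \emph{conductances}. The elementary facts on electrical networks used below can be found in~\cite[Chapter~2]{LP}.

\subsection{Slowly varying radial kernels}
\begin{lemma}
\label{lem:markov}
Let $\kappa(d)$ be a mixture, with total weight one, of the functions $2^{-d^\alpha}$, $0<\alpha\leq\alpha_k$. Let $T\subset\Theta$ have at most $k+1$ points, with mutual distances $d_{ij}$, and let $G=(\kappa(d_{ij}))$. Then all the conductances of $G^{-1}$ are positive.
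\end{lemma}
\begin{IEEEproof}
Put $n=k+2$ and $R=2-2\kappa$. The function $R$ is increasing and concave, with $R(0)=0$ and $R(1)=1$. Differentiation gives
\begin{equation}
dR'(d)\leq\alpha_kR(d),\qquad d^2|R''(d)|\leq\alpha_kR(d)\qquad(0<d\leq1).
\label{eq:slow}
\end{equation}

\emph{Step 1: an ultrametric model.} Let $\rho_{ij}$ be the least possible value of the longest step in a chain from $i$ to $j$ within $T$. This is an ultrametric, and $\rho_{ij}\leq d_{ij}\leq k\rho_{ij}$. Setting $U_{ij}=R(\rho_{ij})$ and $U_{i\circ}=1$ defines an ultrametric on $T^\circ$. It is the path metric of a rooted tree whose leaves $T^\circ$ have height zero, in which the branches from $i$ and $j$ meet at height $U_{ij}/2$.

View the edge lengths as resistances and eliminate the inner nodes. We obtain conductances $c_e\geq0$ on $T^\circ$ whose effective resistances are $U$. Equivalently, $\Gamma=\sum_ec_eb_eb_e^t$ is the inverse of $G_0=(1-U_{ij}/2)_{i,j\in T}$. In particular,
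\begin{equation}
\sum_ec_eU_e=\mathrm{tr}(\Gamma G_0)\leq n.
\label{eq:foster}
\end{equation}

We claim that $c_{ij}\geq n^{-2n}/U_{ij}$. An inner node of height $H$ is at distance at least $H$ from every leaf, so its effective conductance to any $n-1$ leaves is at most $(n-1)/H$. The edge to a given child has conductance at least $1/H$. The network random walk therefore reaches this child before any other leaf with probability at least $1/n$. Started from the meeting node $v$ of $i$ and $j$, it first hits the leaves at $i$ with probability $\pi_i\geq n^{-n}$, and similarly $\pi_j\geq n^{-n}$. The effective conductance $\gamma$ from $v$ to the leaves is at least $2/U_{ij}$. Eliminating $v$ last gives $c_{ij}\geq\gamma\pi_i\pi_j$, which proves the claim.

\emph{Step 2: size of the perturbation.} Let $E=G-G_0$ and $\eta=4k^2\alpha_k$. Write $U_{e\cup f}$ for the $U$-diameter of $e\cup f$. We show that
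\begin{equation}
|b_e^tEb_f|\leq\eta\,U_eU_f/U_{e\cup f}.
\label{eq:pert}
\end{equation}
Put $W_{ij}=R(d_{ij})-R(\rho_{ij})=-2E_{ij}$, and $W_{ij}=0$ if an index is $\circ$. By~\eqref{eq:slow}, $0\leq W_{ij}\leq k\alpha_kU_{ij}$. Furthermore,
\[
|W_{ij}-W_{lj}|\leq k\alpha_kU_{il}.
\]
This follows from the previous bound if $U_{ij},U_{lj}\leq U_{il}$. Otherwise $U_{ij}=U_{lj}>U_{il}$, so $i,l\in T$. The difference is then zero if $j=\circ$ or $i=l$, and is at most $R'(\rho_{il})d_{il}\leq k\alpha_kU_{il}$ in the remaining case.

Assume $U_e\leq U_f$. We have shown that $|b_e^tEb_f|\leq k\alpha_kU_e$, which gives~\eqref{eq:pert} when $U_{e\cup f}\leq4kU_f$. If $U_{e\cup f}>4kU_f$, then $e,f\subset T$ and the four values of $\rho$ between $e$ and $f$ equal some $\bar\rho$. By concavity, $\bar\rho>4k\rho_f$. The segments spanned by $e$ and $f$ have lengths at most $k\rho_e$ and $k\rho_f$, so they stay at distance at least $\bar\rho/2$. On their difference set, the Hessian of $x\mapsto R(|x|)$ has norm at most $4\alpha_kR(\bar\rho)/\bar\rho^2$ by~\eqref{eq:slow}. Hence
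\[
|b_e^tEb_f|\leq\eta\,R(\bar\rho)\,\rho_e\rho_f/\bar\rho^2.
\]
Concavity gives $\rho/\bar\rho\leq R(\rho)/R(\bar\rho)$ for $\rho\leq\bar\rho$, and~\eqref{eq:pert} follows.

\emph{Step 3: Neumann series.} For $s\geq1$, expand each $\Gamma$ in $(-\Gamma E)^s\Gamma$. The conductance of $\{i,j\}$ in this matrix is bounded in absolute value by
\[
\sum_{e_0\ni i,\ e_1,\dots,e_{s-1},\ e_s\ni j}\eta^s\prod_{t=0}^sc_{e_t}U_{e_t}\cdot
\frac{\prod_{t=1}^{s-1}U_{e_t}}{\prod_{t=1}^sU_{e_{t-1}\cup e_t}}.
\]
By the ultrametric inequality, the largest factor of the denominator is at least $U_{ij}$. The factors before it dominate $U_{e_t}$, and those after it dominate $U_{e_{t-1}}$. The fraction is thus at most $1/U_{ij}$. By~\eqref{eq:foster}, the whole sum is at most $\eta^sn^{s+1}/U_{ij}$. The series $\sum_{s\geq0}(-\Gamma E)^s\Gamma$ therefore converges, and its sum is $G^{-1}$. Its conductances differ from $c_{ij}$ by at most $2\eta n^2/U_{ij}<n^{-2n}/U_{ij}$, so they are positive by Step~1.
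\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:fixed}]
Take $T=\Qs\cup\{\theta\}$ and let $c_e>0$ be the conductances of $G^{-1}$. The projection coefficients are
\[
\lambda_\tau=-\frac{(G^{-1})_{\theta\tau}}{(G^{-1})_{\theta\theta}}
=\frac{c_{\theta\tau}}{c_{\theta\circ}+\sum_{\tau'\in\Qs}c_{\theta\tau'}}.
\]
They are positive and their sum is less than one. The same proof applies to the mixtures of Lemma~\ref{lem:markov}.
\end{IEEEproof}

\subsection{Sums of two kernels}
In the last two proofs, $K$ is the kernel of the dictionary, $S$ is a support of size at most $k$, and $\theta\notin S$. Let $\lambda$ be the projection coefficients, and let $\mu$ equal $1$ at $\theta$ and $-\lambda$ on $S$. Then
\begin{equation}
(K\mu)_S=0,\qquad\mu^tK\mu\leq1.
\label{eq:normal}
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{th:sharp}]
Choose $k_1<k_2<\cdots$ and put $\beta_j=\alpha_{k_j}$. Since $1/\alpha_k$ grows faster than $\log k$, we can arrange that, for all $J$,
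\[
\beta_J/\beta_{J+1}\geq J+5+\log_2k_{J+1}
\qquad\text{and}\qquad
w_k\geq7\cdot2^{J/2}\ \text{ for }k>k_J.
\]
Use the radial kernel $K=\sum_{j\geq1}2^{-j}2^{-d^{\beta_j}}$. For $k_J<k\leq k_{J+1}$, write $K=H+G$, where $H$ gathers the terms $j\leq J$. The functions $R_H(d)=2H(0)-2H(d)$ and $R_G(d)=2G(0)-2G(d)$ satisfy
\[
R_H(d)\leq2d^{\beta_J},\qquad R_G(d)\geq2^{-J-1}d^{\beta_{J+1}}\qquad(0\leq d\leq1).
\]
Call a pair of points of $S$ \emph{near} if their distance satisfies $d^{\beta_{J+1}}<1/2$. For near pairs, $R_H\leq R_G/(4k)$. For all other pairs, including those containing $\circ$, we have $b_e^tG_Sb_e\geq2^{-J-2}$.

Let $g=(G\mu)_S=-(H\mu)_S$, so that $\lambda=G_S^{-1}G_{S\theta}-G_S^{-1}g$. Lemma~\ref{lem:markov} applies to $2^JG$. Hence the first term has $\ell_1$ norm at most one, and $G_S^{-1}$ has positive conductances $c_e$. They satisfy
\[
\sum_ec_e\,b_e^tG_Sb_e=\mathrm{Card}\,S\leq k,\qquad
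\sum_ec_e(b_e^tg)^2=g^tG_S^{-1}g\leq\mu^tG\mu\leq1.
\]
Now $\|G_S^{-1}g\|_1\leq2\sum_ec_e|b_e^tg|$. By the Cauchy--Schwarz inequality, the pairs which are not near contribute at most $2\sqrt{2^{J+2}k}$. For a near pair at distance $d$, the subadditivity of $R_H$ gives $|b_e^tg|\leq\|\mu\|_1R_H(d)/2$. The near pairs thus contribute at most $\|\mu\|_1/4$. Altogether,
\[
\|\lambda\|_1\leq1+4\cdot2^{J/2}\sqrt k+(1+\|\lambda\|_1)/4.
\]
Therefore $\|\lambda\|_1\leq7\cdot2^{J/2}\sqrt k\leq w_k\sqrt k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:torus}]
Let $\Delta$ be the positive semidefinite graph Laplacian of $(\Z/N\Z)^D$, and let $G=(N^{-2}I+\Delta)^{-1}$. Its diagonal entry
\[
g_0=N^{-D}\sum_{\xi\in(\Z/N\Z)^D}\Bigl(N^{-2}+4\sum_l\sin^2(\pi\xi_l/N)\Bigr)^{-1}
\]
is $O(\log N)$ for $D=2$ and $O(1)$ for $D=3$. Define
\[
K=\frac G{2g_0}+H,\qquad
H_{\theta\theta'}=\frac1{2(D+1)}\Bigl(1+\sum_{l=1}^D\cos\frac{2\pi(\theta_l-\theta'_l)}N\Bigr).
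\]
This matrix is shift invariant and positive definite, with unit diagonal. It is thus the Gram matrix of the shifts of a unit vector. The eigenvalues used in Example~\ref{ex:torus} are at least $N^D/16$.

If $\sigma$ is carried by $S$, then $u=G\sigma$ satisfies $(N^{-2}I+\Delta)u=0$ outside $S$, so $|u|$ is maximal on $S$. By Lemma~\ref{lem:max}, $\|G_S^{-1}G_{Sx}\|_1\leq1$ for every grid point $x$. By linearity, $\|G_S^{-1}(G\sigma)_S\|_1\leq\|\sigma\|_1$ for every $\sigma$. From~\eqref{eq:normal},
\[
\lambda=G_S^{-1}G_{S\theta}+2g_0G_S^{-1}(H\mu)_S,
\qquad\text{so}\qquad
\|\lambda\|_1\leq1+2g_0\|G^{-1}H\mu\|_1.
\]
Since $\mu^tH\mu\leq1$, the entries of $H\mu$ are at most one in absolute value. This vector is a constant plus first harmonics along the axes, on which $\Delta$ acts as multiplication by $4\sin^2(\pi/N)$. The entries of $G^{-1}H\mu$ are therefore at most $(1+8\pi^2)/N^2\leq80/N^2$ in absolute value. This gives $\|\lambda\|_1\leq1+160g_0N^{D-2}$.

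Finally, for $D=3$ we have $G\succeq I/13$. Then~\eqref{eq:normal} yields $\sum_\tau\lambda_\tau^2\leq26g_0$, and $\|\lambda\|_1\leq\sqrt{26g_0k}$.
\end{IEEEproof}

\end{document}
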